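\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GL}{\mathcal{G}^{\mathrm L}}
\newcommand{\GEN}{\mathcal{G}^{\mathrm E}_N}
\newcommand{\GLN}{\mathcal{G}^{\mathrm L}_N}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[When the Two Adjoints Disagree]{When the Two Adjoints Disagree: A Sharp Growth Threshold for the Microscopic-Macroscopic Correspondence in Fokker--Planck Optimization}
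\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The gradient of an objective constrained by the Fokker--Planck equation can be assembled from the backward Kolmogorov equation or from an adjoint ODE along sample paths. Hellmuth, Li and Yang showed that both particle methods converge to the true gradient when the drift is bounded and has a bounded H\"older derivative. We determine how much growth this conclusion tolerates, for smooth non-explosive drifts, linear objectives with a smooth compactly supported weight, and a locally integrable pathwise adjoint. For $d\ge2$ and nondecreasing $\omega>0$, it holds for all such problems with $|\nabla a(x)|\le\omega(|x|)$ if and only if $\int^\infty \mathrm dr/(r\omega(r))=\infty$. Beyond this threshold we construct problems in which the pathwise adjoint has moments of all orders and the pathwise gradient converges at rate $N^{-1/2}$. Its limit, however, is any prescribed multiple of the true gradient, negative multiples included, up to an arbitrarily small relative $L^1$ error. The drift can also be chosen cubic, or quadratic if $d\ge3$. In a one-parameter example, stochastic descent with the pathwise adjoint converges to the maximizer of the objective. The Kolmogorov adjoint remains consistent throughout. No such failure occurs in dimension one or for gradient drifts.
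\end{abstract}

\maketitle

\begin{quote}
\noindent{\small{\bf Keywords:} Fokker--Planck equation, pathwise adjoint, discretize-then-optimize, Osgood condition, strong completeness, noise-induced stabilization}
\end{quote}

\section{Introduction}

To optimize over the drift $a$ in the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_t\rho_t+\nabla\cdot(a\rho_t)=\Delta\rho_t,\qquad x\in\R^d,\ t\in(0,T],
\end{equation}
one needs the derivative of an objective with respect to $a$. We consider the simplest objective, $\mathcal J(\rho_T)=\int\psi\d\rho_T$. The macroscopic, or Eulerian, route solves the backward Kolmogorov equation and forms the gradient from it:
\begin{equation}\label{eq:adjoint}
\partial_t\mu_t+a\cdot\nabla\mu_t+\Delta\mu_t=0,\quad \mu_T=\psi,\qquad
\G=\frac{\delta\mathcal J}{\delta a}=\int_0^T\rho_t\nabla\mu_t\d t .
\end{equation}
The microscopic, or Lagrangian, route differentiates a sample path with the noise held fixed:
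\begin{equation}\label{eq:process}
\mathrm dX_t=a(X_t)\d t+\sqrt2\d W_t,\quad X_0\sim\rho_0,\qquad
\dot Y_t=-\nabla a(X_t)^\top Y_t,\quad Y_T=\nabla\psi(X_T).
\end{equation}
With $N$ independent copies $(X_i,Y_i)$, the two routes give the estimators
\[
\GEN=\frac1N\sum_{i=1}^N\int_0^T\nabla\mu_t(X_{i,t})\,\delta_{X_{i,t}}\d t,\qquad
\GLN=\frac1N\sum_{i=1}^N\int_0^TY_{i,t}\,\delta_{X_{i,t}}\d t .
\]
Hellmuth, Li and Yang~\cite{HLY} proved that both converge to $\G$ when $a$ is bounded and has a bounded H\"older continuous derivative. They also treat nonlinear objectives. The link between the routes is the identity
\begin{equation}\label{eq:identity}
V_t(x):=\E(Y_t\mid X_t=x)=\nabla\mu_t(x).
\end{equation}

Many drifts of interest are unbounded, and two things can then obviously go wrong. The paths may explode, or $Y$ may fail to be integrable. Suppose that neither happens. Then $\mu$ is smooth, $\GLN$ is almost surely the exact derivative of the sampled objective, and by the law of large numbers $\GLN$ converges to
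\[
\GL:=\E\int_0^TY_t\,\delta_{X_t}\d t=\int_0^T\rho_tV_t\d t .
\]
It is natural to expect that $\GL=\G$. This turns out to be false, which leads to the question we study:

\medskip
\begin{center}
\emph{How fast may the drift grow before the two adjoints converge to different gradients?}
\end{center}
\medskip

We answer it for smooth non-explosive drifts, weights $\psi\in C_c^\infty$, and a locally integrable pathwise adjoint (Assumption~\ref{ass}).

\begin{itemize}
\item \textbf{Convergence to a wrong gradient.} For every $d\ge2$, $T>0$, $c\in\R$ and $\eps>0$ we construct a cubic drift, a Gaussian $\rho_0$ and a weight $\psi$ such that $Y_t$ has moments of all orders, $\G\neq0$, and
\[
\|\GL-c\,\G\|_{L^1}\le\eps\|\G\|_{L^1}.
\]
For $d\ge3$ the drift can be quadratic. With $c=-1$ the two estimators converge at the Monte Carlo rate to almost opposite vector fields. In a one-parameter control problem, projected stochastic descent then finds the minimizer with $\GEN$ and the maximizer with $\GLN$.

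\item \textbf{The exact threshold.} Let $d\ge2$ and let $\omega>0$ be nondecreasing. Then $\GL=\G$ for all problems with $|\nabla a(x)|\le\omega(|x|)$ if and only if
\begin{equation}\label{eq:osgood}
\int_1^\infty\frac{\mathrm dr}{r\,\omega(r)}=\infty .
\end{equation}
If~\eqref{eq:osgood} fails, the class contains examples as in the first item. Thus $\nabla a$ may grow like $\log|x|$, and like no higher power of the logarithm. In dimension one, and for gradient drifts, no growth condition is needed.

\item \textbf{An example without parameters.} For the drift $a(z)=z^3$ on $\mathbb C\simeq\R^2$, identity~\eqref{eq:identity} fails for every horizon and every nonzero $\psi\ge0$ supported in the open upper half-plane. If $\rho_0$ is the invariant law, then $\GL\ne\G$.
\end{itemize}

The mechanism can be seen without noise. The flow of $\dot z=z^3$ is $z\mapsto z(1-2tz^2)^{-1/2}$. Points just above and just below the positive real axis travel almost to infinity and return along opposite halves of the imaginary axis. The flow map therefore jumps across a branch cut, although its derivative stays bounded near interior points of the cut. Noise prevents each individual path from reaching infinity, but the jump survives. The Kolmogorov adjoint accounts for it and the pathwise adjoint does not.

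Section~\ref{sec:cont} gives the cases in which~\eqref{eq:identity} holds, and Section~\ref{sec:Euler} shows that the Eulerian estimator needs no growth condition. The main construction is in Section~\ref{sec:Lagr} and the example without parameters is in Section~\ref{sec:cubic}. Two a-priori estimates are proved in Appendix~\ref{sec:app}.

\parhead{Relation to existing work.}
The pathwise adjoint underlies backpropagation through SDEs~\cite{LWCD} and adjoint matching~\cite{DH}. It is well known that pathwise derivatives can be biased when the sampled objective is discontinuous, for instance for a digital payoff~\cite[Section~7.2]{Gla}. In our examples all data are smooth and the noise is additive and nondegenerate.

In stochastic analysis, \eqref{eq:identity} is the formula for differentiating a semigroup along the derivative flow. X.-M.~Li~\cite{Li94} studied it together with strong completeness, that is, the existence of a continuous flow defined for all starting points at once. Her criteria allow $\nabla a$ to grow logarithmically. Li and Ying~\cite{LY} give recent criteria for strong completeness under Osgood-type bounds. Our positive result, Theorem~\ref{thm:positive}, follows these classical lines, and its gradient case adapts the cutoff argument for the heat equation on forms~\cite{Str,DT}. We include it so that both directions of the threshold have the same hypotheses. The new results are the counterexamples.

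Non-explosive equations that are not strongly complete go back to Elworthy~\cite{Elw}; see also~\cite{LiS}. Herzog and Mattingly~\cite{HM} proved that additive noise makes complex polynomial flows non-explosive and gives them an invariant law. Leimbach and Scheutzow~\cite{LS} proved that these equations are not strongly complete, and the separation of paths on the two sides of the unstable ray is described in~\cite{LMS}. We take our polynomial drifts from these works. Their results do not decide whether $Y$ is integrable or what its mean is.

The closest counterexample to~\eqref{eq:identity} that we know is Thalmaier's~\cite{Tha}. He showed that the heat semigroup need not commute with the exterior derivative on a flat manifold that is stochastically complete but not metrically complete. Our construction uses a related geometry: in suitable coordinates, a neighbourhood of infinity becomes a cover of a punctured disc. Here, however, the state space is $\R^d$ and the drift alone creates this geometry. Hairer, Hutzenthaler and Jentzen~\cite{HHJ} found a different failure, in which the noise is degenerate and $\mu$ itself loses regularity. We know of no earlier example with smooth drift and nondegenerate additive noise on $\R^d$ in which the pathwise adjoint is integrable and has the wrong mean.

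\section{Continuum Correspondence}\label{sec:cont}

We first fix hypotheses under which both $\G$ and $\GL$ are defined, and then identify the cases in which they agree.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item[(H1)] $a\in C^\infty(\R^d;\R^d)$, and from each starting point the SDE in~\eqref{eq:process} almost surely does not explode.
\item[(H2)] $\psi\in C_c^\infty(\R^d)$, and $\rho_0$ is a probability measure.
\item[(H3)] $\E\int_0^T|Y_t|\,\mathbf 1_K(X_t)\d t<\infty$ for every compact $K\subset\R^d$.
\end{enumerate}
\end{assumption}

Throughout, $\rho_t$ is the law of $X_t$, $P_s$ is the transition semigroup, and $\mu_t=P_{T-t}\psi$. We write $\langle\cdot,\phi\rangle$ for the pairing of a vector measure with a field $\phi$. Condition (H3) makes $\GL$ a locally finite measure and gives $\langle\GLN,\phi\rangle\to\langle\GL,\phi\rangle$ almost surely for each $\phi\in C_c^1$.

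Let $X^x_s$ be the solution started at $x$ and let $J^x_s$ solve $\dot J=\nabla a(X^x_s)J$ with $J_0=I$. By the Markov property,
\begin{equation}\label{eq:Q}
V_t(x)=\E\,Q_{T-t}(x),\qquad Q_s(x):=(J_s^x)^\top\nabla\psi(X_s^x).
\end{equation}

\begin{remark}\label{rem:log}
If $|\nabla a(x)|\le C\log(2+|x|)$, then non-explosion and (H3) are automatic. To see this, put $W^*=\sqrt2\max_{s\le T}|W_s|$. The function $y_s=2+W^*+|X_s^x-\sqrt2W_s|$ satisfies $\dot y\le C'y\log y$. Hence $\log y_s\le e^{C'T}\log y_0$ and $|J_s^x|\le(2+W^*+|x|)^{C''}$, which has moments of all orders, locally uniformly in $x$.
\end{remark}

\begin{theorem}\label{thm:positive}
Let Assumption~\ref{ass} and one of the following conditions hold:
\begin{enumerate}[(a)]
\item $|a(x)|\le f(|x|)$ for a positive nondecreasing $f$ with $\int_1^\infty\mathrm dr/f(r)=\infty$;
\item $d=1$;
\item $a=-\nabla U$ for a smooth function $U$.
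\end{enumerate}
Then $V_t(x)=\nabla\mu_t(x)$ for almost every $(t,x)$, and $\GL=\G$.
\end{theorem}

\parhead{Discussion.}
In cases (a) and (b) the proof uses only that, almost surely, no starting point explodes. In case (c) reversibility takes the place of this property. A counterexample therefore needs at least two dimensions, a drift that is not a gradient, and exceptional starting points that reach infinity.

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
By ellipticity, $\rho_t$ has a density that is locally bounded away from zero on $(0,T]\times\R^d$. So (H3) implies that $\E|Q_s|\in L^1_{\rm loc}(\R^d)$ for almost every $s\in(0,T)$. It suffices to show that $\E Q_s=\nabla P_s\psi$ in distributions for each such $s$.

In case (a), the path $y=X^x-\sqrt2W$ satisfies $|\dot y|\le f(|y|+W^*)$, so it exists on $[0,T]$ for every $x$ and every continuous $W$. In case (b), almost surely no integer starting point explodes. Solutions cannot cross, so no starting point explodes. In both cases $x\mapsto X_s^x$ is almost surely $C^1$ on $\R^d$ with derivative $J_s^x$. Thus
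\[
\int Q_s\cdot\phi\d x=-\int\psi(X_s^x)\,\nabla\cdot\phi(x)\d x,\qquad\phi\in C_c^\infty(\R^d;\R^d),
\]
and Fubini's theorem gives the claim.

In case (c), let $\|\cdot\|$ be the norm of $L^2(e^{-U}\mathrm dx)$ and put $\mathcal Lu=\Delta u+(a\cdot\nabla)u+\nabla a^\top u$. For a smooth field $u$ that vanishes on the boundary of a ball, integration by parts over the ball gives
\[
\mathcal E(u):=-\int u\cdot\mathcal Lu\,e^{-U}\d x
=\int\Big((\nabla\cdot u+a\cdot u)^2+\tfrac12|\nabla u-\nabla u^\top|^2\Big)e^{-U}\d x\ge0 .
\]
Let the ball $B_n$ of radius $n$ contain $\operatorname{supp}\psi$, and let $\sigma_n$ be the exit time from it. Set
\[
u_s^n(x)=\E[Q_s(x);\,s<\sigma_n],\qquad g_s^n(x)=\E[\psi(X_s^x);\,s<\sigma_n].
\]
By the Feynman--Kac formula, $u^n$ solves $\partial_su=\mathcal Lu$ in $B_n$ with zero boundary values and initial datum $\nabla\psi$. Hence $\|u_s^n\|\le\|\nabla\psi\|$. The field $\nabla g^n$ solves the same equation in $B_n$ with the same initial datum. It satisfies the same bound, because the scalar Dirichlet problem decreases the Dirichlet energy.

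Put $v=u^n-\nabla g^n$, and take $\chi\in C_c^\infty(B_n)$ with $\chi=1$ on $B_{n/2}$ and $|\nabla\chi|\le3/n$. Then $v_0=0$ and
\[
\frac12\frac{\mathrm d}{\mathrm ds}\|\chi v_s\|^2=-\mathcal E(\chi v_s)+\big\||\nabla\chi|\,v_s\big\|^2\le\frac{36}{n^2}\|\nabla\psi\|^2 .
\]
So $u_s^n-\nabla g_s^n\to0$ in $L^2_{\rm loc}$. By dominated convergence, $u_s^n\to\E Q_s$ and $g_s^n\to P_s\psi$ in $L^1_{\rm loc}$. The claim follows.
\end{proof}

\section{Eulerian Formulation}\label{sec:Euler}

When the two limits differ, it is the Eulerian one that is correct. The following standard consequence of Girsanov's theorem holds with a constant that does not depend on the drift.

\begin{proposition}\label{prop:Euler}
Assume (H1) and (H2). Then
\begin{equation}\label{eq:repr}
\psi(X_T)=\mu_0(X_0)+\sqrt2\int_0^T\nabla\mu_t(X_t)\cdot\mathrm dW_t,\qquad
2\,\E\int_0^T|\nabla\mu_t(X_t)|^2\d t\le\|\psi\|_\infty^2 .
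\end{equation}
For every bounded $C^1$ field $\phi$, the drifts $a+s\phi$ are non-explosive, the derivative of their objective at $s=0$ is $\langle\G,\phi\rangle$, and
\[
\E\,|\langle\GEN-\G,\phi\rangle|^2\le\frac{T}{2N}\|\phi\|_\infty^2\|\psi\|_\infty^2 .
\]
\end{proposition}

\begin{proof}
The function $\mu$ is a bounded limit of solutions of Dirichlet problems on balls. By interior regularity it is a smooth solution of~\eqref{eq:adjoint} for $t<T$. It\^o's formula and the isometry, applied to the bounded martingale $\mu_t(X_t)$, give~\eqref{eq:repr}.

The path law for the drift $a+s\phi$ has density
$\exp\big(\frac{s}{\sqrt2}\int_0^T\phi(X_t)\cdot\mathrm dW_t-\frac{s^2}4\int_0^T|\phi(X_t)|^2\d t\big)$.
This drift is therefore non-explosive, and by~\eqref{eq:repr} the derivative of the objective is
\[
\frac1{\sqrt2}\,\E\Big[\psi(X_T)\int_0^T\phi(X_t)\cdot\mathrm dW_t\Big]=\E\int_0^T\nabla\mu_t(X_t)\cdot\phi(X_t)\d t=\langle\G,\phi\rangle .
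\]
The last claim follows from independence, Cauchy--Schwarz and~\eqref{eq:repr}.
\end{proof}

\section{Lagrangian Formulation}\label{sec:Lagr}

We now show that the growth condition in Theorem~\ref{thm:positive}(a) cannot be relaxed. We identify the first two coordinates of $\R^d$ with $\mathbb C$.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $T>0$, $c\in\R$ and $\eps>0$. Choose one of the following classes of drifts:
\begin{enumerate}
\item[(D1)] the fields $a(x)=(\kappa(x_1+ix_2)^{k+1},0,\dots,0)$ with $\kappa>0$, for a given integer $k\ge2$;
\item[(D2)] the smooth fields with $a(0)=0$ and $|\nabla a(x)|\le\omega(|x|)$, for a given nondecreasing $\omega:[0,\infty)\to(0,\infty)$ that violates~\eqref{eq:osgood};
\item[(D3)] if $d\ge3$, the fields $a(x)=(\kappa(x_1+ix_2)^2,\kappa'x_2,0,\dots,0)$ with $\kappa,\kappa'>0$.
\end{enumerate}
Then there are a drift $a$ in this class, a Gaussian $\rho_0$ with identity covariance, a weight $\psi\in C_c^\infty(\R^d)$ and a number $c_0>0$ such that the following holds for each of the drifts $a+\lambda e_2$, $|\lambda|\le1$.
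\begin{enumerate}[(a)]
\item Assumption~\ref{ass} holds, and $\E|Y_t|^p\le C_p$ for all $p\in[1,\infty)$, uniformly in $t$ and $\lambda$.
\item One has
\[
\langle\G,e_2\rangle\ge c_0\qquad\text{and}\qquad\int_0^T\!\!\int|V_t-c\,\nabla\mu_t|\d\rho_t\d t\le\eps\,c_0 .
\]
\end{enumerate}
In particular, for every bounded test field $\phi$,
\[
\E\,|\langle\GLN-\GL,\phi\rangle|\le C\|\phi\|_\infty N^{-1/2},\qquad\text{while}\qquad\|\GL-c\,\G\|_{L^1}\le\eps\|\G\|_{L^1}.
\]
In class (D1), $\rho_t$ has finite moments of every order less than $2k$.
\end{theorem}

These examples satisfy all the assumptions of~\cite{HLY} on the initial law and the objective. Only the bounds on the drift are given up.

Say that the correspondence \emph{holds on a class of drifts} if $\GL=\G$ for all data that satisfy Assumption~\ref{ass} and have their drift in that class.

\begin{corollary}\label{cor:threshold}
\hfill
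\begin{enumerate}[(a)]
\item Let $d\ge2$ and let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing. The correspondence holds on the class $|\nabla a(x)|\le\omega(|x|)$ if and only if~\eqref{eq:osgood} holds. The same is true for the class $|a(x)|\le(1+|x|)\,\omega(|x|)$.
\item It holds on the class of all smooth drifts if and only if $d=1$.
\item For $d\ge3$, it holds on the polynomial drifts of degree at most $n$ if and only if $n\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
A drift in either class of (a) satisfies $|a(x)|\le C(1+|x|)\omega(|x|)$, and both classes contain (D2) when~\eqref{eq:osgood} fails. All positive statements follow from Theorem~\ref{thm:positive}. All negative ones follow from Theorem~\ref{thm:main} with $c=-1$ and $\eps=1$.
\end{proof}

\subsection{Model drifts and their small-noise limit}

The proof uses planar drifts that become a constant translation in a suitable coordinate at infinity. Fix an integer $k\ge1$ and a smooth $f:[1,\infty)\to(0,\infty)$ such that
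\begin{equation}\label{eq:profile}
\ell(r):=\int_r^\infty\frac{\mathrm ds}{f(s)}<\infty,\qquad r|f'|+r^2|f''|\le Cf,\qquad \ell f\le Cr^2 .
\end{equation}
Write $z=re^{i\theta}$. A \emph{model drift} is a smooth field $b$ on $\R^2$ with
\begin{equation}\label{eq:b}
b=f(r)\cos(k\theta)\,e_r+\frac{r}{k\ell(r)}\sin(k\theta)\,e_\theta\qquad\text{for }r\ge2 .
\end{equation}
Let $\chi_1$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
\[
\Phi(z)=\chi_1(r)\,\ell(r)\,e^{ik\theta},\qquad\Phi_2=\operatorname{Im}\Phi .
\]
For $r\ge2$ one has
\begin{equation}\label{eq:DPhi}
D\Phi\,e_r=-\frac{e^{ik\theta}}{f},\qquad D\Phi\,e_\theta=\frac{ik\ell\,e^{ik\theta}}{r},\qquad\text{and hence}\qquad D\Phi\,b=-1 .
\end{equation}
Since $f(s)\le Cf(r)$ for $s\in[r,2r]$, condition~\eqref{eq:profile} gives, for $r\geq1$,
\begin{equation}\label{eq:geom}
\frac rf\le C\ell\qquad\text{and hence}\qquad|D^j\Phi|\le\frac{C\ell}{r^j},\quad j=1,2,3 .
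\end{equation}
In particular these derivatives of $\Phi$ are bounded on $\R^2$.

\begin{example}\label{ex}
We use two families. In both, $b$ is proportional to a parameter $\kappa>0$ and $\ell$ is proportional to $1/\kappa$.
\begin{enumerate}
\item \emph{(polynomial growth)} Take $f=\kappa r^{k+1}$. Then $\ell=1/(k\kappa r^k)$, and $b(z)=\kappa z^{k+1}$ is a model drift.
\item \emph{(slow growth)} Let $\omega$ be as in (D2) and $k=2$. Put
\[
\gamma(s)=\int_0^\infty\frac{\sech(s-u)}{\omega(e^{u-1})}\d u,\qquad f(r)=\frac{\kappa r}{\gamma(\log r)} .
\]
Then $\gamma$ is integrable and $|\gamma'|,|\gamma''|\le\gamma$. In particular $\gamma(s)\ge\gamma(0)e^{-s}$ for $s\ge0$, so $f\le Cr^2$ and~\eqref{eq:profile} holds. Restricting the integral to $[s,s+1]$ gives $f(r)\le\kappa\cosh(1)\,r\omega(r)$. Let $b$ be the right side of~\eqref{eq:b} multiplied by $\chi_1(r)$. By~\eqref{eq:profile} and~\eqref{eq:geom}, $|\nabla b|\le Cf/r$ for $r\ge1$, with $C$ independent of $\kappa$. So $|\nabla b(z)|\le\omega(|z|)$ for small $\kappa$.
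\end{enumerate}
\end{example}

For $\delta\in(0,1]$ consider
\begin{equation}\label{eq:Z}
\mathrm dZ_t=b(Z_t)\d t+\sqrt2\,\delta\d W_t,\qquad L=b\cdot\nabla+\delta^2\Delta,\qquad\sigma=\inf\{t:|Z_t|\le3\}.
\end{equation}
Let $J_{t,s}$ solve $\partial_sJ_{t,s}=\nabla b(Z_s)J_{t,s}$ with $J_{t,t}=I$. The next two lemmas are proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:complete}
For every model drift, \eqref{eq:Z} is non-explosive from every starting point. If $b=\kappa z^{k+1}$ and $Z_0$ is a nondegenerate Gaussian, then $Z_t$ has finite moments of every order less than $2k$.
\end{lemma}

\begin{lemma}\label{lem:jacobian}
For every model drift there is a continuous family of norms $|\cdot|_z$ on $\R^2$ with $|v|_z\le C|v|$ for all $z$ and $|v|_z=|D\Phi(z)v|$ for $|z|\ge3$, such that for $p\ge2$ and $0\le t\le s\le T$,
\begin{align}
\E\,|J_{t,s}v|_{Z_s}^p&\le C_p\,\E\,|v|_{Z_t}^p,\label{eq:J1}\\
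\E\big[\,|D\Phi(Z_T)J_{t,T}-D\Phi(Z_t)|^2;\ \sigma>T\big]&\le C\delta^2 .\label{eq:J2}
\end{align}
The constants do not depend on $\delta$, $t$, $s$ or the law of $Z_0$.
\end{lemma}

Assume now that $\ell(4)>T$. Let $R=\ell^{-1}:(0,T]\to(4,\infty)$, and define $h(s)=ks/R(s)$ with $h(0)=0$. The function $h$ is continuous and increasing. Fix $t_*\in(0,T)$ and start from
\[
Z_0=R(t_*)e_1+\delta\zeta,
\]
where $\zeta$ is standard Gaussian and independent of $W$. Without noise, this path would reach infinity at time $t_*$. We use the same $(\zeta,W)$ for all values of the parameters and write $\mathcal F_t$ for the filtration they generate. Set
\[
\xi=h(t_*)\zeta_2+\sqrt2\int_0^{t_*}h(t_*-s)\d W^{(2)}_s,\qquad S=\sgn\xi,\qquad
\bar Z_t=\begin{cases}R(t_*-t),&t<t_*,\\ R(t-t_*)\,e^{iS\pi/k},&t>t_*.\end{cases}
\]
By~\eqref{eq:DPhi}, the vector $\nu_t=\nabla\Phi_2(\bar Z_t)$ equals $h(t_*-t)e_2$ for $t<t_*$ and has length $h(t-t_*)$ for $t>t_*$. Put $\xi'=\xi+\sqrt2\int_{t_*}^T\nu_s\cdot\mathrm dW_s$. On $\{\sigma>T\}$, let $\theta_t$ be the continuous argument of $Z_t$ with $\theta_0\in(-\pi,\pi]$.

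The next proposition says that the sign of the Gaussian variable $\xi$ selects the ray along which the path returns. The same kind of selection occurs when a weakly perturbed flow passes a saddle point~\cite{Bak}.

\begin{proposition}\label{prop:limit}
As $\delta\to0$ one has $\PP(\sigma\le T)\to0$ and, in probability,
\[
Z_t\to\bar Z_t\quad(t\ne t_*),\qquad\theta_T\to S\pi/k,\qquad\delta^{-1}\Phi_2(Z_T)\to\xi' .
\]
\end{proposition}

\begin{proof}
Let $w_t=\Phi(Z_t)$. For $t\le\sigma$, It\^o's formula and~\eqref{eq:DPhi} give
\begin{equation}\label{eq:w}
w_t=w_0-t+\delta^2\int_0^t\Delta\Phi(Z_s)\d s+\sqrt2\,\delta\int_0^tD\Phi(Z_s)\d W_s .
\end{equation}
The integrands are bounded and $w_0\to t_*$. Hence $\sup_{t\le T\wedge\sigma}|w_t-(t_*-t)|\to0$ in probability. If $0<\sigma\le T$, then $|w_\sigma|=\ell(3)>T\ge|t_*-\sigma|$. Also $\PP(\sigma=0)\to0$. Therefore $\PP(\sigma\le T)\to0$.

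On $\{\sigma>T\}$, $k\theta_t$ is a continuous argument of $w_t$. For $t<t_*$, with probability tending to one, $\operatorname{Re}w>0$ on $[0,t]$. Since $\theta_0\to0$, this gives $\theta_t\to0$ and $Z_t\to\bar Z_t$. Next, the process
\[
\xi_t^\delta=\delta^{-1}\Phi_2(Z_0)+\delta\int_0^t\Delta\Phi_2(Z_s)\d s+\sqrt2\int_0^t\nabla\Phi_2(Z_s)\cdot\mathrm dW_s
\]
equals $\delta^{-1}\operatorname{Im}w_t$ up to time $\sigma$. Its initial value tends to $h(t_*)\zeta_2$. By the isometry and bounded convergence, $\xi^\delta_{t_*}\to\xi$ in probability.

Fix a small $\beta>0$ and let $I=[t_*-\beta,t_*+\beta]$. Doob's inequality gives $\E\sup_{s\in I}|\xi^\delta_s-\xi^\delta_{t_*}|^2\le C\beta$. Consider the event on which $\sigma>T$, $|k\theta_0|<\pi/2$, and
\[
\operatorname{Re}w>0\ \text{ on }[0,t_*-\beta],\qquad S\operatorname{Im}w>0\ \text{ on }I,\qquad\operatorname{Re}w<0\ \text{ on }[t_*+\beta,T].
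\]
As $\delta\to0$, the upper limit of the probability of its complement is at most $\PP(|\xi|\le2\beta^{1/4})+C\beta^{1/2}$. On this event, continuity forces $Sk\theta_s$ to lie in $(-\frac\pi2,\frac\pi2)$, $(0,\pi)$ and $(\frac\pi2,\frac{3\pi}2)$ on the three successive intervals.

For $t>t_*$ we know that $w_t\to t_*-t<0$. Letting $\beta\to0$, we obtain $k\theta_t\to S\pi$ and $Z_t\to\bar Z_t$. The isometry on $[t_*,T]$ now gives $\xi_T^\delta\to\xi'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The weight $\psi$ will be close to $+1$ at one return point and to $-1$ at the other. This jump produces the true gradient. We then modify $\psi$ in a thin layer, which barely changes the true gradient but determines the pathwise one.

\parhead{Step 1: drift and initial law.}
For (D1) take $b=\kappa z^{k+1}$, for (D2) take $b$ from Example~\ref{ex}(2), and for (D3) take $b=\kappa z^2$ with $k=1$. Fix $\kappa$ so small that $\ell(4)>T$ and, for (D2), that $|\nabla b(z)|\le\omega(|z|)$. Extend $b$ to $\R^d$ by
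\[
\mathbf b=(b,0,\dots,0)\quad\text{for (D1) and (D2)},\qquad\mathbf b=(b,\kappa z_2,0,\dots,0)\quad\text{for (D3)}.
\]
With $\zeta$ and $W$ now $d$-dimensional, set
\[
a(x)=\delta^{-1}\mathbf b(\delta x),\qquad X_0=\delta^{-1}R(t_*)e_1+\zeta .
\]
This drift lies in the required class; for (D2) we use $\omega(\delta|x|)\le\omega(|x|)$. The first two coordinates of $\delta X$ form the process $Z$ of~\eqref{eq:Z}, so (H1) follows from Lemma~\ref{lem:complete}.

Let $\mathbf J_{t,s}$ be the Jacobian of the $d$-dimensional equation. We claim that there are two distinct points $y_\pm\in\R^d$, depending on $t_*$ but not on $\delta$, such that
\begin{equation}\label{eq:facts}
\delta X_T\to y_S\ \text{ in probability},\qquad\sup_{\delta,t}\E\big[|\mathbf J_{t,T}|^p;\ |\delta X_T|\le n\big]<\infty\quad\text{for all }p,n\ge2.
\end{equation}
For (D1) and (D2) this follows from Proposition~\ref{prop:limit} and~\eqref{eq:J1}, with $y_\pm=(R(T-t_*)e^{\pm i\pi/k},0,\dots,0)$. These points differ because $k\ge2$.

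For (D3) the two rays coincide, and the third coordinate records the winding. Indeed, $L\theta=\kappa z_2$ away from the origin. Up to time $\sigma$, therefore,
\[
\mathrm d\big(\delta X_t^{(3)}-\theta_t\big)=\sqrt2\,\delta\,\big(\mathrm dW_t^{(3)}-\nabla\theta(Z_t)\cdot\mathrm dW_t\big).
\]
The first claim thus holds with $y_\pm=(-R(T-t_*),0,\pm\pi,0,\dots,0)$. For the second, let $v_s\in\R^2$ and $u_s\in\R$ be the planar part and the third component of $\mathbf J_{t,s}\mathbf v$, for a unit vector $\mathbf v$. The remaining components are constant. With the smooth bounded field $\alpha=\chi_1\nabla\theta$, It\^o's formula gives
\[
\mathrm d\big(u_s-\alpha(Z_s)\cdot v_s\big)=\big(\kappa e_2-L\alpha-\nabla b^\top\alpha\big)(Z_s)\cdot v_s\d s-\sqrt2\,\delta\;v_s\cdot\nabla\alpha(Z_s)\d W_s .
\]
For $r>2$ the drift coefficient equals $\kappa e_2-\nabla L\theta=0$. Moreover $|\nabla\alpha|\le Cr^{-2}$, and $|v|_z=|v|/(\kappa r^2)$ for $r\ge3$. So both terms have coefficients bounded by $C|v_s|_{Z_s}$. By~\eqref{eq:J1} and the Burkholder--Davis--Gundy inequality, all moments of $u_T-\alpha(Z_T)\cdot v_T$ are bounded uniformly in $\delta$ and $t$. Together with~\eqref{eq:J1}, this proves~\eqref{eq:facts}.

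\parhead{Step 2: the weight.}
Fix an even $\Psi\in C^\infty(\R)$ that equals $1-c$ near $0$ and $1$ outside $[-1,1]$. Then $\Lambda=\sgn\cdot\Psi'$ is smooth, even and supported in $[-1,1]$, and $\int\Lambda=2c$. For $\eta>0$ write $\Lambda_\eta=\eta^{-1}\Lambda(\cdot/\eta)$. Choose $\chi\in C_c^\infty(\R^d)$, independent of $\delta$, with $\chi=\pm1$ near $y_\pm$. Regarding $\Phi_2$ as a function on $\R^d$, define
\[
\psi(x)=\chi(\delta x)\,\Psi\Big(\frac{\Phi_2(\delta x)}{\eta\delta}\Big).
\]
With $\Psi$ and $\Psi'$ evaluated at $\Phi_2(Z_T)/(\eta\delta)$, the pathwise adjoint is
\[
Y_t=\mathbf J_{t,T}^\top\Big(\delta\,\Psi\,\nabla\chi(\delta X_T)+\eta^{-1}\Psi'\,\chi(\delta X_T)\,\nabla\Phi_2(Z_T)\Big).
\]
For fixed $\eta$ and $t_*$, \eqref{eq:facts} bounds every moment of $Y_t$ uniformly in $\delta$ and $t$. By~\eqref{eq:J2} and Proposition~\ref{prop:limit}, $\mathbf J_{t,T}^\top\nabla\Phi_2(Z_T)\to\nu_t$ in probability for $t\ne t_*$. Hence, as $\delta\to0$,
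\[
\psi(X_T)\to S\,\Psi(\xi'/\eta),\qquad Y_t\to S\,\eta^{-1}\Psi'(\xi'/\eta)\,\nu_t,
\]
in $L^p(\PP)$ and $L^p(\mathrm dt\otimes\PP)$ respectively, for every finite $p$.

Now let $t_*\uparrow T$. Both $\xi$ and $\xi'$ converge in $L^2$ to the nondegenerate Gaussian variable
\[
\Xi=h(T)\zeta_2+\sqrt2\int_0^Th(T-s)\d W_s^{(2)} .
\]
By bounded convergence, letting first $\delta\to0$ and then $t_*\uparrow T$ gives, in the same spaces,
\begin{equation}\label{eq:twolimits}
\psi(X_T)\to\sgn(\Xi)\,\Psi(\Xi/\eta),\qquad Y_t\to Y_t^\eta:=\Lambda_\eta(\Xi)\,h(T-t)\,e_2 .
\end{equation}

\parhead{Step 3: the constant forcing.}
For $|\lambda|\le1$, let $\PP^\lambda$ have density $\exp(\lambda W_T^{(2)}/\sqrt2-\lambda^2T/4)$ with respect to $\PP$. Under $\PP^\lambda$, the process $W^\lambda_t=W_t-\lambda te_2/\sqrt2$ is a Brownian motion independent of $\zeta$, and the same pair $(X,Y)$ solves~\eqref{eq:process} with drift $a+\lambda e_2$. This drift is non-explosive by Proposition~\ref{prop:Euler}.

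The densities are bounded in every $L^p(\PP)$, $p<\infty$, uniformly in $\lambda$. By H\"older's inequality, the moment bounds on $Y$ and the limits~\eqref{eq:twolimits} hold under $\PP^\lambda$, uniformly in $\lambda$. The moments in Lemma~\ref{lem:complete} also remain finite. This proves (a) and the last assertion of the theorem. From now on $\mu$, $V$ and $\G$ refer to the drift $a+\lambda e_2$.

\parhead{Step 4: comparison of the adjoints.}
Put $A=\int_0^Th(s)\d s>0$. For $t<T$ let $g_t$ be the centred Gaussian density of variance $2\int_0^{T-t}h^2\d s$, and let $g$ be the one of variance $h(T)^2+2\int_0^Th^2\d s$. Under $\PP^\lambda$, the variable $\Xi$ has density $g(\cdot-\lambda A)$. Given $\mathcal F_t$, it has density $g_t(\cdot-M_t)$, where
\[
M_t=h(T)\zeta_2+\lambda A+\sqrt2\int_0^th(T-s)\,e_2\cdot\mathrm dW_s^\lambda .
\]
Define $\Gamma_t=2h(T-t)\,g_t(M_t)\,e_2$. Since $\E^\lambda g_t(M_t)=g(\lambda A)$, we have
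\begin{equation}\label{eq:c0}
\E^\lambda\int_0^T\Gamma_t\cdot e_2\d t=2A\,g(\lambda A)\ge2c_0,\qquad c_0:=A\,g(A)>0 .
\end{equation}
The number $c_0$ does not depend on $\delta$, $t_*$ or $\eta$.

We first compare $\Gamma$ with the Eulerian adjoint. It\^o's formula for the martingale $(\sgn*\,g_t)(M_t)$ gives
\[
\sgn\Xi=\E^\lambda(\sgn\Xi\mid\mathcal F_0)+\sqrt2\int_0^T\Gamma_t\cdot\mathrm dW_t^\lambda .
\]
Subtracting this from~\eqref{eq:repr} and using the isometry, we obtain
\begin{equation}\label{eq:Eulerclose}
2\,\E^\lambda\int_0^T|\nabla\mu_t(X_t)-\Gamma_t|^2\d t\le\E^\lambda|\psi(X_T)-\sgn\Xi|^2 .
\end{equation}
Let $\delta\to0$, then $t_*\uparrow T$, then $\eta\to0$. By~\eqref{eq:twolimits} and $\PP^\lambda(|\Xi|\le\eta)\le2\eta\|g\|_\infty$, the right side tends to zero uniformly in $\lambda$.

Next we compare $c\,\Gamma$ with the Lagrangian adjoint. By the Markov property, $V_t(X_t)=\E^\lambda(Y_t\mid\mathcal F_t)$. Also $\E^\lambda(Y_t^\eta\mid\mathcal F_t)=h(T-t)(\Lambda_\eta*g_t)(M_t)\,e_2$. Therefore
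\begin{equation}\label{eq:Lagrclose}
\E^\lambda\int_0^T|V_t(X_t)-c\,\Gamma_t|\d t\le\E^\lambda\int_0^T|Y_t-Y_t^\eta|\d t+h(T)\int_0^T\E^\lambda\big|(\Lambda_\eta*g_t-2c\,g_t)(M_t)\big|\d t .
\end{equation}
For fixed $\eta$, the first term on the right vanishes in the limit~\eqref{eq:twolimits}. Since $\int\Lambda=2c$, the last integrand is at most
\[
\|\Lambda\|_{L^1}\min\big\{\eta\|g_t'\|_\infty,\ 2\|g\|_\infty\big\}.
\]
So the second term tends to zero with $\eta$, uniformly in $\lambda$, by dominated convergence.

By~\eqref{eq:Eulerclose} and~\eqref{eq:Lagrclose}, we can choose $\eta$, then $t_*$, then $\delta$, such that for all $|\lambda|\le1$ both
\[
\E^\lambda\int_0^T|\nabla\mu_t(X_t)-\Gamma_t|\d t\qquad\text{and}\qquad\E^\lambda\int_0^T|V_t(X_t)-c\,\Gamma_t|\d t
\]
are at most $c_0\min\{1,\eps/(1+|c|)\}$. Statement (b) follows from~\eqref{eq:c0} and the triangle inequality. It implies the $L^1$ bound because $\|\G\|_{L^1}\ge\langle\G,e_2\rangle$. Finally, $\langle\GLN,\phi\rangle$ is an average of $N$ independent copies of a variable with mean $\langle\GL,\phi\rangle$ and second moment at most $T^2C_2\|\phi\|_\infty^2$. This gives the rate $N^{-1/2}$. \qed

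\subsection{Consequences for descent and for time discretization}

Take any example from Theorem~\ref{thm:main} with $c=-1$ and $\eps=\frac12$, and minimize the objective over the drifts $a+\lambda e_2$, $\lambda\in[-1,1]$. Its derivative in $\lambda$ is at least $c_0$, so $-1$ is the unique minimizer and $+1$ is the unique maximizer. Consider the iteration
\[
\lambda_{j+1}=\Pi_{[-1,1]}\big(\lambda_j-s_j\langle\G_N,e_2\rangle\big),\qquad s_j>0,\quad\sum_js_j=\infty,\quad\sum_js_j^2<\infty .
\]
Here $\Pi_{[-1,1]}$ is the projection, and $\G_N$ is computed at $\lambda_j$ from $N$ fresh particles.

\begin{corollary}\label{cor:descent}
For every $N\ge1$ and $\lambda_0\in[-1,1]$, almost surely $\lambda_j\to-1$ if $\G_N=\GEN$, and $\lambda_j\to+1$ if $\G_N=\GLN$.
\end{corollary}

\begin{proof}
Given the past, $\langle\GLN,e_2\rangle$ has mean at most $-c_0/2$ and second moment at most $C$. Hence
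\[
(1-\lambda_j)^2+c_0\sum_{i<j}s_i(1-\lambda_i)+C\sum_{i\ge j}s_i^2
\]
is a nonnegative supermartingale. So $\lambda_j$ converges and $\sum_is_i(1-\lambda_i)<\infty$, which forces the limit to be $1$. By Proposition~\ref{prop:Euler}, $\langle\GEN,e_2\rangle$ has mean at least $c_0$ and bounded second moment. The same argument with $1+\lambda_j$ gives the limit $-1$.
\end{proof}

\begin{remark}
Refining the time step $\tau$ does not remove the bias. Fix $N$ and the Brownian paths. The Euler--Maruyama scheme is then Euler's method for the ODE $\dot y=a(y+\sqrt2W_t)$, whose solution is bounded on $[0,T]$. The scheme and its discrete adjoint therefore converge uniformly. So the fully discrete Lagrangian estimator of~\cite{HLY}, tested against $\phi\in C_c^1$, tends almost surely to $\langle\GLN,\phi\rangle$ as $\tau\to0$. It tends in probability to $\langle\GL,\phi\rangle$ when $N\to\infty$ and $\tau$ decreases fast enough with $N$. We make no claim about other joint limits.
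\end{remark}

\section{An Explicit Example}\label{sec:cubic}

The small parameters in Theorem~\ref{thm:main} serve to prescribe the wrong limit. The failure of the correspondence does not require them.

\begin{theorem}\label{thm:cubic}
Let $d=2$, $T>0$ and
\[
a(x)=(x_1^3-3x_1x_2^2,\ 3x_1^2x_2-x_2^3).
\]
Let $\psi\in C_c^\infty$ be nonnegative, not identically zero, and supported in $\{x_2>0\}$. For every initial law, Assumption~\ref{ass} holds and $Y_t$ has moments of all orders. Nevertheless, for every $t\in(0,T)$, $V_t\ne\nabla\mu_t$ on a set of positive $\rho_t$-measure. If $\rho_0$ is the invariant probability measure, which exists by~\cite{HM}, then $\GL\ne\G$.
\end{theorem}

\begin{proof}
This is the model drift $z^3$ with $k=2$, $\kappa=\delta=1$ and $X=Z$. Lemmas~\ref{lem:complete} and~\ref{lem:jacobian} give the first assertion. For $r\ge2$, the map $\Phi=1/(2\bar z^2)$ is harmonic and $|D\Phi\,v|=r^{-3}|v|$. Since $\psi$ has compact support, \eqref{eq:J1} yields
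\begin{equation}\label{eq:decay}
|\E Q_s(z)|\le C|z|^{-3},\qquad|z|\ge3,\ s\le T .
\end{equation}
Put $D_s(r)=P_s\psi(ir)-P_s\psi(-ir)$. We will show that
\begin{equation}\label{eq:gap}
D_s\ge0\qquad\text{and}\qquad\liminf_{r\to\infty}D_s(r)>0\qquad\text{for every }s>0 .
\end{equation}

This implies the theorem. Suppose $\E Q_s=\nabla P_s\psi$ almost everywhere. Then the continuous field $\nabla P_s\psi$ obeys~\eqref{eq:decay}, and integration over a half circle gives $D_s(r)=O(r^{-2})$. This contradicts~\eqref{eq:gap}. Since $\rho_t$ has a positive density, the claim about $V_t$ follows from~\eqref{eq:Q}. In the stationary case, $\GL=\G$ would give $\int_0^T\E Q_s\d s=\nabla\int_0^TP_s\psi\d s$ almost everywhere. Then $\int_0^TD_s(r)\d s=O(r^{-2})$, which contradicts~\eqref{eq:gap} by Fatou's lemma.

It remains to prove~\eqref{eq:gap}. The equation is invariant under complex conjugation. Let $\sigma_\R$ be the hitting time of the real axis. The strong Markov property at $\sigma_\R$ gives
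\[
D_s(r)=u_s(ir),\qquad u_s(z):=\E_z[\psi(Z_s);\ s<\sigma_\R]\ge0 .
\]
By positivity of Dirichlet heat kernels, each $u_s$ with $s>0$ is bounded away from zero on compact subsets of the upper half-plane. So it suffices to find $s_0\in(0,s)$ and such a compact set $K$ with $\PP_{ir}(\sigma_\R>s_0,\ Z_{s_0}\in K)\ge\frac12$ for all large $r$.

Take $3s_0<\ell(3)$, and let $r$ be so large that $\ell_0:=\ell(r)\le s_0$. By~\eqref{eq:w}, up to time $\sigma$,
\[
w_t=-(\ell_0+t)+M_t,\qquad M_t=\sqrt2\int_0^tD\Phi(Z_u)\d W_u .
\]
Let $\sigma'$ be the first time that $|M_t|=(\ell_0+t)/2$. Up to time $s_0\wedge\sigma'$ we have $|w_t|\le\frac32(\ell_0+t)<\ell(3)$. Hence $\sigma$ does not occur by then, and $|D\Phi(Z_t)|\le C|w_t|\le C(\ell_0+t)$.

The martingale $\widetilde M_t=\int_0^{t\wedge\sigma'}(\ell_0+u)^{-1}\d M_u$ therefore satisfies $\E\sup_{t\le s_0}|\widetilde M_t|^2\le Cs_0$, with $C$ independent of $r$ and $s_0$. Integration by parts gives $|M_t|\le2(\ell_0+t)\sup_{u\le t}|\widetilde M_u|$ for $t\le\sigma'$. Thus $\PP(\sigma'\le s_0)\le16Cs_0$, which is at most $\frac12$ for small $s_0$.

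On $\{\sigma'>s_0\}$ we have $\operatorname{Re}w<0$ on $[0,s_0]$, so $Z$ stays in the sector $\pi/4<\theta<3\pi/4$. Moreover $s_0/2\le\ell(|Z_{s_0}|)\le3s_0$. These conditions confine $Z_{s_0}$ to a compact subset of the upper half-plane that does not depend on $r$.
\end{proof}

\section{Conclusion}

For smooth non-explosive drifts and the linear objectives considered here, the Eulerian particle gradient is always consistent. In dimension $d\ge2$, a growth bound on the drift guarantees the same for an integrable Lagrangian gradient exactly when it satisfies Osgood's condition. Past that threshold the Lagrangian limit can point almost opposite to the true gradient. The error is hard to detect from the samples, since the estimator has all moments, converges at the expected rate, and is the exact local derivative of the sampled objective.

Two questions remain open. In the plane we have cubic counterexamples and affine drifts are safe, but we have not decided the quadratic case. Also, we prove finite moments of $\rho_t$ only for the class (D1). We have not determined how the threshold changes if $\rho_t$ is required to have finite second moments as well.

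\appendix

\section{A-priori estimates}\label{sec:app}

\subsection{Non-explosion}
For polynomial drifts, non-explosion is a result of~\cite{HM}. We give a direct argument that also covers the slowly growing drifts.

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $m>0$ be smooth on $\R^2$ and equal to $|\det D\Phi|=k\ell/(rf)$ for $r\ge2$. There, \eqref{eq:b} gives $\nabla\cdot(mb)=0$, and~\eqref{eq:profile} and~\eqref{eq:geom} give $|\Delta m|\le Cm$. Hence $L^*m\le Cm$ on $\R^2$. Moreover
\begin{equation}\label{eq:area}
\int_{|z|\ge r}m\d z=\pi k\,\ell(r)^2,\qquad r\ge2 .
\end{equation}

Let $\sigma_n$ be the exit time from $B_n$ and $\mathfrak e=\lim_n\sigma_n$ the explosion time. For $0\le\varphi\in C_c^\infty(B_n)$, the function $u_t(z)=\E_z[\varphi(Z_t);t<\sigma_n]$ solves $\partial_tu=Lu$ in $B_n$. On $\partial B_n$ it vanishes and has nonpositive outer normal derivative. Green's formula gives
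\[
\frac{\mathrm d}{\mathrm dt}\int_{B_n}u_tm\d z\le\int_{B_n}u_tL^*m\d z\le C\int_{B_n}u_tm\d z .
\]
Letting $n\to\infty$, we obtain
\begin{equation}\label{eq:sub}
\int\E_z[\varphi(Z_t);\ t<\mathfrak e]\,m(z)\d z\le e^{Ct}\int\varphi\,m\d z ,
\end{equation}
first for such $\varphi$ and then for all Borel $\varphi\ge0$.

Take a smooth $\chi_0:\mathbb C\to[0,1]$ that equals $1$ near $0$ and is supported in the unit disc. For small $\beta>0$ put $\varphi_\beta=\chi_0(\Phi/\beta)$ on $\{r\ge2\}$ and $\varphi_\beta=0$ elsewhere. This smooth function equals $1$ near infinity and is supported in $\{\ell(r)\le\beta\}$. On that set $|L\Phi|\le C$ and $|D\Phi|\le C\beta$, so $|L\varphi_\beta|\le C/\beta$. Dynkin's formula at $T\wedge\sigma_n$, with $n$ large, gives
\[
\PP_z(\mathfrak e\le T)\le\varphi_\beta(z)+\E_z\int_0^{T\wedge\mathfrak e}|L\varphi_\beta|(Z_t)\d t .
\]
Integrate against $m$ and use~\eqref{eq:sub} and~\eqref{eq:area}. The right side becomes at most $C\beta^2+C\beta$. Letting $\beta\to0$ and then $T\to\infty$ shows that almost every starting point is non-explosive.

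For arbitrary $z$ and $t>0$, the law of $Z_t$ on $\{t<\mathfrak e\}$ is absolutely continuous, by ellipticity. So $\PP_z(t<\mathfrak e<\infty)=0$, and letting $t\downarrow0$ proves non-explosion.

For $b=\kappa z^{k+1}$, the function $m$ is a multiple of $r^{-2k-2}$ for $r\ge2$. A Gaussian density is bounded by $Cm$, so by~\eqref{eq:sub} the density of $Z_t$ is bounded by $Ce^{Ct}m$. This gives all moments of order less than $2k$.
\end{proof}

\subsection{Moments of the Jacobian}

\begin{proof}[Proof of Lemma~\ref{lem:jacobian}]
Let $\chi_2$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. The map $\widehat\Phi(z)=(\Phi(z),\chi_2(|z|)z)\in\R^4$ is an immersion with bounded derivative. Set $|v|_z=|D\widehat\Phi(z)v|$. These norms have the stated properties.

For $r\geq2$, the vectors $D\Phi\,e_r$ and $D\Phi\,e_\theta$ are orthogonal, and by~\eqref{eq:DPhi} and~\eqref{eq:geom} both have length at least $1/(Cf)$. Thus $|v|\le Cf|D\Phi\,v|$. By~\eqref{eq:geom} and the last condition in~\eqref{eq:profile},
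\begin{equation}\label{eq:key}
\big(|D^2\Phi|+|D^3\Phi|\big)|v|\le C\,\frac{\ell f}{r^2}\,|D\Phi\,v|\le C|v|_z,\qquad r\ge3 .
\end{equation}

Put $v_s=J_{t,s}v$ and $\Theta_s=D\widehat\Phi(Z_s)v_s$, so that $|\Theta_s|=|v_s|_{Z_s}$. Since $\nabla L\varphi=L\nabla\varphi+\nabla b^\top\nabla\varphi$ for every smooth $\varphi$, It\^o's formula gives
\begin{equation}\label{eq:Theta}
\mathrm d\Theta_s=D(L\widehat\Phi)(Z_s)\,v_s\d s+\sqrt2\,\delta\,D^2\widehat\Phi(Z_s)(v_s,\mathrm dW_s).
\end{equation}
For $r\ge3$ one has $L\widehat\Phi=(-1+\delta^2\Delta\Phi,0)$. By~\eqref{eq:key}, both coefficients in~\eqref{eq:Theta} are then bounded by $C\delta|\Theta_s|$. For $r\le3$ they are bounded by $C|\Theta_s|$, by compactness. After localization, the Burkholder--Davis--Gundy inequality and Gronwall's lemma give~\eqref{eq:J1}.

On $\{\sigma>T\}$, the integrals in~\eqref{eq:Theta} over $[t,T]$ do not change if their integrands are multiplied by $\mathbf 1_{\{s<\sigma\}}$. The modified integrands are bounded by $C\delta|\Theta_s|$. Hence~\eqref{eq:J1} gives $\E[|\Theta_T-\Theta_t|^2;\sigma>T]\le C\delta^2|v|^2$, which is~\eqref{eq:J2}.
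\end{proof}

\end{document}
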